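# Oversampling in Sparse Function Recovery – Sharp $L_q$-Guarantees and Optimality of Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the $L_q$-error of sparse sampling recovery on the $d$-torus depends on the number $m$ of samples. Known guarantees bound this error, up to a truncation term, by $n^{1/2-1/q}$ times the best $n$-term trigonometric approximation error in $L_\infty$. We replace this factor by $1+\sqrt n\,(\log N/m)^{1/q}$, where $N$ is the number of admissible frequencies. We also show that no sampling design and no decoder can do better when the frequency box is large. The new factor is attained by independent uniform nodes and a convex, noise blind decoder. It holds for every $2<q<\infty$ in a range of $m$ that includes all polylogarithmic oversampling, and for large $q$ with no upper restriction on $m$. In the remaining cases we lose at most $(\log(n+1))^{1/q}$.

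**Keywords:** Sampling recovery, Lasso, Lebesgue-type inequality, Best $n$-term trigonometric approximation, Wiener algebra, Additive combinatorics

## 1 Introduction

This paper is concerned with the best possible factor in a Lebesgue-type inequality for non-linear sampling recovery. Let $n,M\in\mathbb N$, $D=(2d+1)M$ and $N=(2D+1)^d$. Moeller, Pozharska and T. Ullrich [16, Theorem 3] consider square root Lasso on a set $\mathbf X$ of

$$m\ge\alpha\, n\,(\log(n+1))^2\log N\tag{1}$$

random grid points. They prove that, with high probability, this decoder $R$ satisfies

$$\|f-R(f(\mathbf X))\|_q\le K\big(\sigma_n(f)_\infty+E_M(f)_\infty\big)\qquad\text{for all }f\in C(\mathbb T^d)\tag{2}$$

with $K=Cn^{1/2-1/q}$, $2\le q\le\infty$. Here $\sigma_n$ is the best $n$-term trigonometric approximation error, and $E_M$ is the error of best approximation with frequencies in $[-M,M]^d$.

We show that this factor is not optimal for any $2<q<\infty$, even at the smallest $m$ allowed by (1). We obtain

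$$K\asymp 1+\sqrt n\,\Big(\frac{\log N}{m}\Big)^{1/q}\tag{3}$$

in the following sense.

- The lower bound holds for arbitrary nodes and decoders if $M\ge m^{1+\theta}$ for a fixed $\theta>0$ (Theorem 3).
- The upper bound holds for independent uniform nodes and a Lasso whose data term is the maximum norm (Theorem 2). For every $2<q<\infty$ it is valid as long as $m/\log N$ is at most $n^{\lceil q/2\rceil-1}$ times a fixed power of $\log(en)$. For $q>125$ it is valid for all $m$ satisfying (1).
- For all other $m$ the upper bound holds with an extra factor $(\log(n+1))^{1/q}$ in the second term. We have not been able to remove it.

In particular, with the number of samples used in [16] the optimal factor is $n^{1/2-1/q}(\log(n+1))^{-2/q}$, and polynomial oversampling gives a polynomial gain.

Inequalities like (2) go back to Jahn, T. Ullrich, Voigtlaender [11] for $q=2$. Moeller, Neumayer, Pozharska, Sommerfeld, T. Ullrich [15] treat greedy decoders and best $n$-term errors in the Wiener norm, again with the factor $n^{1/2-1/q}$. Theorem 2 improves that factor as well, for the trigonometric system on a cube. Dai and Temlyakov [5,6] reach a bounded factor through universal discretization of the $L_q$-norm, which takes $n^{q/2}$ nodes up to logarithms. Formula (3) describes the transition between these two regimes. For a single $n$-dimensional subspace, see Krieg, Pozharska, M. Ullrich, T. Ullrich [14] and Kashin, Konyagin, Temlyakov [12].

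Condition (1) comes from the restricted isometry bound of Haviv and Regev [10]. Burstein, Iosevich and Krause [3] recently removed one logarithm from that bound. This lowers the threshold for $m$ and leaves the factor $n^{1/2-1/q}$ unchanged. The two improvements can be combined, see Remark 1.

The main difficulty is to have only one logarithm in (3). Maurey's empirical method [18] gives $\log N\log m$. For the Walsh system random nodes do suffer such a loss, see Błasiok et al. [2]. We use that $\mathbb Z^d$ is torsion-free to show that the level sets of a polynomial with small Wiener norm lie largely inside small sets with short descriptions. Maurey's method is then applied only inside those sets.

Several steps adapt known ideas. The use of the Balog–Szemerédi and Freiman theorems for functions of small Wiener norm follows Green and Sanders [8]. In Lemma 5, Step 1 is a dual form of a dense model argument in the spirit of Green and Tao [9], and Step 3 is a local version of Chang's lemma [4]. The lower bound uses Katz's character sums [13], which Andersson [1] applied in a similar way to power sums.

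*Notation* We write $\mu$ for the Lebesgue measure on $\mathbb T^d$, $\|\cdot\|_q$ for the norm of $L_q(\mu)$, and $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$. The Wiener norm is $\|f\|_{\mathcal A}=\sum_k|\hat f(k)|$. The space $\mathcal T_D$ consists of the trigonometric polynomials with frequencies in $[-D,D]^d$. For nodes $\mathbf X=(x^1,\dots,x^m)$ we put $\|f\|_{\mathbf X}=\max_i|f(x^i)|$ and $\mu_{\mathbf X}=m^{-1}\sum_i\delta_{x^i}$. Logarithms are natural, and a dyadic level is a number $2^{-i}$ with $i\ge1$. Constants $c,C>0$ may change from line to line. They depend only on the indicated parameters and never on $d$. We have not optimized numerical exponents such as $125$.

## 2 Best $n$-term Approximation and Lebesgue Constants

Let $\sigma_n(f)_\infty$ and $\sigma_n(f)_{\mathcal A}$ be the distances, in the respective norms, from $f$ to the trigonometric polynomials with at most $n$ terms. Let $E_M(f)_\infty$ be the uniform distance from $f$ to $\mathcal T_M$.

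The *optimal Lebesgue constant* $K_q(n,m,M)$ is the infimum of all $K$ for which (2) holds with some $m$ nodes and some map $R\colon\mathbb C^m\to L_q$. The sampling numbers of a class $\mathbf F\subset C(\mathbb T^d)$ are

$$\varrho_m(\mathbf F)_q=\inf_{\mathbf X,R}\ \sup_{f\in\mathbf F}\|f-R(f(\mathbf X))\|_q .$$

We use the de la Vallée Poussin operator $V_M$ from [11, Sect. 3.1], see also [16]. It is the convolution with a kernel of $L_1$-norm at most $e$. Its multipliers lie in $[0,1]$, equal one on $[-M,M]^d$, and vanish outside $[-(2d+1)M,(2d+1)M]^d$. Hence $\|f-V_Mf\|_\infty\le(1+e)E_M(f)_\infty$.

With $D=(2d+1)M$, we state our upper bounds in terms of

$$\eta_n(f):=\inf_{g\in\mathcal T_D}\Big(\|f-g\|_\infty+\frac{\sigma_n(g)_{\mathcal A}}{\sqrt n}\Big)\le e\,\sigma_n(f)_\infty+(1+e)E_M(f)_\infty.\tag{4}$$

The inequality follows by taking $g=V_Ms$ for $n$-term polynomials $s$. Taking a Fourier partial sum for $g$ shows that $\eta_n(f)$ is also bounded by the quantity used in [15, (1.4)].

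We need three results from the literature. A *progression of rank at most $r$* is a set $P=\{\sum_{i\le r}l_iv_i:\ l_i\in\mathbb Z,\ |l_i|\le n_i\}$ with $v_i\in\mathbb Z^d$ and $n_i\in\mathbb N_0$.

**Lemma 1 ([19,20]).** *Let $\ell\ge1$, and let $\Gamma\subset\mathbb Z^d$ be a finite non-empty set in which $k_1+k_2=k_3+k_4$ has at least $e^{-\ell}|\Gamma|^3$ solutions. Then there are a progression $P\subset2\Gamma-2\Gamma$ of rank at most $C\ell^7$ and a point $k_0$ with*

$$|P|\ge e^{-C\ell^7}|\Gamma|,\qquad|\Gamma\cap(k_0+P)|\ge e^{-C\ell}|P|.$$

*Proof.* The Balog–Szemerédi–Gowers theorem [20, Sect. 2.5] gives $Y\subset\Gamma$ with $|Y|\ge e^{-C\ell}|\Gamma|$ and $|Y+Y|\le e^{C\ell}|Y|$. By Sanders' theorem [19, Theorem 1.1], the set $2Y-2Y$ contains a symmetric coset progression $P$ of rank at most $C\ell^6$ and size at least $e^{-C\ell^7}|Y|$. Since $\mathbb Z^d$ has no non-trivial finite subgroup, $P$ is a progression.

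The Plünnecke–Ruzsa inequality gives $|Y-P|\le|3Y-2Y|\le e^{C\ell}|Y|$. Finally, $\sum_{k_0\in Y-P}|Y\cap(k_0+P)|=|Y||P|$, so some $k_0$ has the required property. ∎

**Lemma 2 ([7, Theorem 1.1]).** *Every subspace of $\mathbb R^Z$ of codimension at most $r$, where $1\le r<Z$, contains a vector $(c_k)$ with*

$$\sum_k|c_k|^{1/2}\le1,\qquad\Big(\sum_k|c_k|^2\Big)^{1/2}\ge c\min\Big\{1,\frac{\log(eZ/r)}{r}\Big\}^{3/2}.$$

**Lemma 3 ([13]).** *Let $p$ be prime, $s\ge2$ and $\mathbb F_{p^s}=\mathbb F_p(\xi)$. Every non-trivial multiplicative character $\omega$ of $\mathbb F_{p^s}$ satisfies $|\sum_{u\in\mathbb F_p}\omega(u-\xi)|\le(s-1)\sqrt p$.*

## 3 Maximum Norm Lasso and Recovery Guarantees

The following decoder belongs to the family studied by Petersen and Jung [17], who allow any norm in the data term. It is a convex program and uses no information on $f$ other than the samples.

**Definition 1.** *For $\lambda>0$ let $R_\lambda(f;\mathbf X)$ be any fixed minimizer of*

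$$\|h\|_{\mathcal A}+\lambda\|f-h\|_{\mathbf X},\qquad h\in\mathcal T_D.$$

Up to and including Theorem 1, $D\ge d$ is an arbitrary integer and $N=(2D+1)^d$. The $m$ nodes are independent with law $\mu$, and

$$\varepsilon:=\frac{\log N}{m}\le1.$$

We begin with a localized form of Maurey's argument.

**Lemma 4.** *Let $0<t\le1/2$ and $\ell\ge1$. Let $\mathcal W$ be a fixed family of at most $N^{\ell/t^2}$ measurable sets, each of measure at most $e^\ell\varepsilon$. With probability at least $1-N^{-10\ell/t^2}$ we have*

$$\mu(W\cap\{|F|>t\})\le C\ell\,t^{-2}\varepsilon$$

*for all $W\in\mathcal W$ and all $F\in\mathcal T_D$ with $\|F\|_{\mathcal A}\le1$ and $\|F\|_{\mathbf X}\le t/4$.*

*Proof.* Put $j=\lceil768\,\ell t^{-2}\rceil$ and $H=\ell t^{-2}+3j$. Call the functions $2\omega e_k\in\mathcal T_D$ with $\omega\in\{0,\pm1,\pm\mathrm i\}$ atoms. Consider the sets $W$ and $W\cap\{|G|>t/2\}$, where $W\in\mathcal W$ and $G$ is an average of $j$ atoms. There are at most $N^H$ of them.

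For any measurable $S$, the count $Z=m\mu_{\mathbf X}(S)$ satisfies $\mathbb Ee^{-Z}\le e^{-m\mu(S)/2}$ and $\mathbb Ee^{Z}\le e^{2m\mu(S)}$. By Markov's inequality and a union bound, all our sets satisfy

$$\mu(S)\le2\mu_{\mathbf X}(S)+8H\varepsilon,\qquad\mu_{\mathbf X}(S)\le2\mu(S)+4H\varepsilon,\tag{5}$$

except with probability at most $2N^{-3H}\le N^{-10\ell/t^2}$. Fix nodes for which (5) holds.

The polynomial $F$ is the mean of a random atom. Let $G$ be the average of $j$ independent copies of this atom. By Hoeffding's inequality, at each point the probability of $|G-F|>t/4$ is at most

$$\rho:=4e^{-jt^2/256}\le\min\{1/2,e^{-\ell}\}.$$

For $S=W\cap\{|G|>t/2\}$ this gives $\mathbb E\mu(S)\ge\frac12\mu(W\cap\{|F|>t\})$ and $\mathbb E\mu_{\mathbf X}(S)\le\rho\,\mu_{\mathbf X}(W)$. Taking expectations in (5), we get

$$\tfrac12\mu(W\cap\{|F|>t\})\le2\rho\big(2e^\ell\varepsilon+4H\varepsilon\big)+8H\varepsilon\le(4+12H)\varepsilon.\qquad∎$$

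The choice $\mathcal W=\{\mathbb T^d\}$ costs $\ell=\log(e/\varepsilon)$. The next lemma, which is deterministic, provides families that avoid this logarithm.

**Lemma 5 (Covering of level sets).** *There is a universal $L_0$ such that the following holds. For every integer $L\ge L_0$ and every dyadic $t\ge e^{-L}$ there is a family $\mathcal W_{L,t}$ of at most $N^{L^{40}/t^2}$ sets, each of measure at most $\exp(L^{40})\varepsilon$, with this property. Suppose that $F\in\mathcal T_D$ satisfies $\|F\|_{\mathcal A}\le1$ and*

$$\int_{|F|>s}|F|^2\,\mathrm d\mu\le e^L\varepsilon,\qquad s:=\exp(-L^4t^{-2}),\tag{6}$$

*and that $E=\{|F|>t\}$ has measure at least $2\varepsilon$. Then $\mu(E\cap W)\ge\mu(E)/2$ for some $W\in\mathcal W_{L,t}$.*

*Proof.* All inequalities between functions of $L$ are understood for sufficiently large $L$. Put

$$a=\frac t{16L},\qquad r=L^8,\qquad\delta=e^{-r^2},\qquad D'=(2d+1)D\le3D^2.$$

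Then $a/4\ge e^{-2L}$. In Steps 1–3 we fix a measurable $E'\subset E$ with $\mu(E')\ge\varepsilon$ and cover a part of it.

*Step 1: many large Fourier coefficients.* Let $\nu_0=\mu(E')^{-1}\mathbf 1_{E'}F/|F|$ and $\nu=V_D\nu_0\in\mathcal T_{D'}$. Then

$$\|\nu\|_1\le e,\qquad|\hat\nu|\le|\hat\nu_0|\le1,\qquad\|\nu\|_2^2\le1/\varepsilon,\qquad\langle F,\nu\rangle=\langle F,\nu_0\rangle\ge t.$$

Define a polynomial $\nu'$ by

$$\widehat{\nu'}=\hat\nu\cdot\big(1-e^{-|\hat\nu|^2/a^2}\big)^{4L}.$$

Since $ye^{-y^2}\le1/2$, we have $|\hat\nu-\widehat{\nu'}|\le4L|\hat\nu|e^{-|\hat\nu|^2/a^2}\le2La=t/8$. Hence $|\langle F,\nu-\nu'\rangle|\le t/8$.

The sequence $|\hat\nu|^2$ is the Fourier transform of a function of $L_1$-norm at most $e^2$. Expanding the exponential in convolution powers gives

$$\|\nu'\|_1\le e\cdot\exp(4Le^2/a^2)\le\exp(CL^3t^{-2}),$$

so that $s\|\nu'\|_1\le t/8$. Splitting $F$ at height $s$ and using (6), we obtain $3t/4\le(e^L\varepsilon)^{1/2}\|\nu'\|_2$. With $\Gamma=\{k:|\hat\nu(k)|>a\}$, Parseval's identity yields

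$$\frac{e^{-3L}}{2\varepsilon}\le\|\nu'\|_2^2\le|\Gamma|+\frac{(1-1/e)^{8L}}{\varepsilon}\le|\Gamma|+\frac{e^{-3.6L}}\varepsilon.$$

Therefore $|\Gamma|\ge e^{-4L}/\varepsilon$.

*Step 2: a progression.* For non-empty $\Gamma'\subset\Gamma$ put

$$G_{\Gamma'}=\frac1{|\Gamma'|}\sum_{k\in\Gamma'}\frac{\hat\nu_0(k)}{|\hat\nu_0(k)|}\,e_k.$$

Then $\langle G_{\Gamma'},\nu_0\rangle\ge a$, and so

$$\frac1{\mu(E')}\int_{E'}|G_{\Gamma'}|\,\mathrm d\mu\ge a.\tag{7}$$

In particular $\|G_\Gamma\|_4^4\ge a^4\varepsilon$. Expanding the fourth power shows that $k_1+k_2=k_3+k_4$ has at least $a^4\varepsilon|\Gamma|^4\ge e^{-12L}|\Gamma|^3$ solutions in $\Gamma$. Lemma 1 gives a progression $P\subset[-4D',4D']^d$ of rank at most $r$ and a set $\Gamma'=\Gamma\cap(k_0+P)$ with

$$|P|\ge e^{-r}/\varepsilon,\qquad|\Gamma'|\ge e^{-r}|P|.\tag{8}$$

Put $G=G_{\Gamma'}$. We have $|G|\le a/2+\sum_u2u\mathbf 1_{\{|G|>u\}}$, where $u$ runs through the at most $4L$ dyadic levels with $u\ge a/4$. By (7), one of these levels satisfies

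$$\mu(E'\cap\{|G|>u\})\ge\frac{t}{256L^2u}\,\mu(E').\tag{9}$$

*Step 3: a short description of a superset of $\{|G|>u\}$.* Let $\Phi=|P|^{-1}\sum_{k\in P}e_k$, and let $J=37r/u^2$, which is an integer not exceeding $e^{5L}$. Let $\mathcal G$ be the uniform grid with $\lceil e^{2r^2}\rceil dD'$ points per coordinate. A polynomial in $\mathcal T_{8rD'}$ of Wiener norm at most one changes by at most $16\pi re^{-2r^2}\le\delta/2\le u/2$ when a point is moved to a nearest grid point.

Call a sequence $y_1,\dots,y_j$ in $\mathcal G\cap\{|G|>u/2\}$ *free* if $|\Phi(\sum_il_iy_i)|<\delta$ for every non-zero $l\in\mathbb Z^j$ with $\sum_i|l_i|\le2r$. We claim that no free sequence has length $J$.

Suppose that one does. Choose unimodular $\xi_i$ with $\xi_iG(y_i)=|G(y_i)|$, and put $U(k)=\sum_i\xi_ie_k(y_i)$. Expand the mean of $|U|^{2r}$ over $k_0+P$. At most $r!J^r$ terms correspond to $l=0$, and each other term has modulus less than $\delta\le J^{-r}$. Hölder's inequality and (8) give

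$$\frac{Ju}2\le\frac1{|\Gamma'|}\sum_{k\in\Gamma'}|U(k)|\le\big(e^r(r!J^r+J^r)\big)^{1/(2r)}\le3\sqrt{rJ}.$$

Thus $J\le36r/u^2$, a contradiction.

Take a free sequence of maximal length. Appending any point of $\mathcal G\cap\{|G|>u/2\}$ destroys freeness, and the vector $l$ responsible has a non-zero entry at the appended point. Pad the maximal sequence with zeros to length $J$. Rounding to the grid then shows that

$$\{|G|>u\}\subset B:=\bigcup_{\substack{l\in\mathbb Z^{J+1},\ l_0\ne0\\ \sum_i|l_i|\le2r}}\Big\{x:\ \Big|\Phi\Big(l_0x+\sum_{i=1}^Jl_iy_i\Big)\Big|\ge\frac\delta2\Big\}.\tag{10}$$

For $l_0\neq0$ the map $x\mapsto l_0x$ preserves $\mu$. Also $\|\Phi\|_2^2=1/|P|$. Chebyshev's inequality and (8) give

$$\mu(B)\le(2J+3)^{2r}\cdot\frac4{\delta^2|P|}\le e^{4r^2}\varepsilon.$$

*Step 4: iteration and counting.* Start with $E'=E$, remove $B$ from $E'$, and repeat as long as $\mu(E')>\mu(E)/2$. Let $u_i,J_i,B_i$ be the objects in the $i$-th round. The removed parts of $E$ are disjoint, so (9) gives $\sum_i1/u_i\le512L^2/t$. Hence there are at most $e^{2L}$ rounds. Since $u_i\ge t/(64L)$, we also get

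$$\sum_iJ_i\le37r\cdot2^{15}L^3t^{-2}\le r^2t^{-2}.$$

The set $W=\bigcup_iB_i$ covers at least half of $E$ and has measure at most $e^{5r^2}\varepsilon\le\exp(L^{40})\varepsilon$.

By (10), $W$ is determined by the word that lists each progression followed by its grid points. This word has length at most $2r^2t^{-2}$. After redundant generators are replaced by zero, each progression is given by $r$ pairs $(v_i,n_i)$ with entries bounded by $4D'$. So there are at most $(8D'+1)^{2dr}\le N^{6r}$ progressions, while $|\mathcal G|\le N^{3r^2}$. The number of words is therefore at most $N^{8r^4/t^2}\le N^{L^{40}/t^2}$.

Let $\mathcal W_{L,t}$ consist of all sets that are described by such a word and have measure at most $\exp(L^{40})\varepsilon$. This family does not depend on $F$. ∎

Hypothesis (6) involves only the values of $F$ above the level $s$. Lemma 5 can therefore be fed with its own conclusion at a lower level, and this removes the remaining iterated logarithms.

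**Theorem 1 (One-sided discretization).** *Put $\ell=\log(e/\varepsilon)$. With probability at least $1-N^{-2}$, the following holds for all $2<q<\infty$, all $A\ge1$ and all $F\in\mathcal T_D$ with $\|F\|_{\mathcal A}\le1$.*

*(i) $\|F\|_2\le C_0(\|F\|_{\mathbf X}+\sqrt\varepsilon\,\ell)$ with a universal $C_0\ge1$, and $\|F\|_q\le C_q(\|F\|_{\mathbf X}+(\varepsilon\ell)^{1/q})$.*

*(ii) If $\|F\|_{\mathbf X}\le\sqrt\varepsilon\,\ell^A$, then $\|F\|_q\le C_{q,A}\,\varepsilon^{1/q}$.*

*(iii) If $q>125$, then $\|F\|_q\le C_q(\|F\|_{\mathbf X}+\varepsilon^{1/q})$.*

*Statement (i) alone holds with probability at least $1-N^{-\ell}$.*

*Proof.* For every dyadic $t$ we apply Lemma 4 to $\{\mathbb T^d\}$ with parameter $\ell$, and to each $\mathcal W_{L,t}$ with parameter $L^{40}$. The failure probabilities sum to at most $N^{-2}$, and those of the first kind sum to at most $N^{-\ell}$. Fix nodes outside the exceptional events, and put

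$$\tau=\|F\|_{\mathbf X},\qquad\Omega(t)=\varepsilon^{-1}\sup_{u\ge t}u^2\mu(|F|>u).$$

Rounding $u$ down to a dyadic level, we obtain two estimates for positive $t\ge8\tau$. The events of the first kind give

$$\Omega(t)\le C\ell.\tag{11}$$

Lemma 5 gives, for integers $L\ge\max\{L_0,\log(2/t)\}$ and for $0\le s\le\exp(-4L^4t^{-2})$,

$$\int_{|F|>s}|F|^2\,\mathrm d\mu\le e^L\varepsilon\quad\Longrightarrow\quad\Omega(t)\le CL^{40}.\tag{12}$$

For $2\le q<\infty$ put $t_0=8\tau+\varepsilon^{1/q}$. Since $|F|\le1$, we have

$$\|F\|_q^q\le t_0^q+q\varepsilon\int_{\min\{t_0,1\}}^1t^{q-3}\,\Omega(t)\,\mathrm dt.\tag{13}$$

Together with (11) this proves (i). In (ii) and (iii) we may assume that $\varepsilon$ is small in terms of $q$ and $A$, because $\|F\|_q\le1$.

Call $t\in(0,1)$ *good* if $t\ge8\tau$ and $\Omega(t)\le(\log(1/t))^{41}$. We claim that there is a universal $t_*>0$ such that

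$$t\le t_*\ \text{ and }\ s=\exp(-t^{-3})\text{ is good}\quad\Longrightarrow\quad t\text{ is good}.\tag{14}$$

Indeed, if $s$ is good, then

$$\int_{|F|>s}|F|^2\,\mathrm d\mu\le\varepsilon\,\Omega(s)\big(1+2\log(1/s)\big)\le3t^{-126}\varepsilon.$$

Take $L=\lceil127\log(1/t)\rceil$. For small $t$ we have $s\le t/2$, $4L^4\le1/t$ and $CL^{40}\le(\log(1/t))^{41}$. So (12) applies and proves (14).

*Proof of (ii).* By (i), $\|F\|_2^2\le C\ell^{2A}\varepsilon$. Apply (12) with $s=0$ and $L=\lceil9A\log(1/t)\rceil$. As $\varepsilon$ is small, this shows that every positive $t\in[8\tau,\ell^{-1/4}]$ is good.

Now let $\ell^{-1/4}<t\le t_*$, and iterate the map $t\mapsto\exp(-t^{-3})$. The first iterate not exceeding $\ell^{-1/4}$ is at least $\exp(-\ell^{3/4})\ge8\tau$, so it is good. Repeated use of (14) shows that $t$ is good. Since $\Omega$ is non-increasing, we conclude that $\Omega(t)\le C(\log(e/t))^{41}$ on $[t_0,1]$. Insert this into (13), and note that $t_0\le C_{q,A}\varepsilon^{1/q}$.

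*Proof of (iii).* If $t_0\ge\varepsilon^{1/(2q)}$, the claim follows from (i). Otherwise $t_0\le t_*$, and $t_0$ is good by (11), since $\varepsilon$ is small. Define $t_{i+1}=(\log(1/t_i))^{-1/3}$, and stop at the first $I$ with $t_{I+1}>t_*$. Until then the sequence at least doubles in each step, and $t_0,\dots,t_I$ are good by (14). For $t_i\le t\le t_{i+1}$ with $i\le I$ we get

$$\Omega(t)\le\Omega(t_i)\le t_{i+1}^{-123}\le t^{-123}.$$

For $t\ge t_{I+1}$ we have $\Omega(t)\le t_*^{-123}$. Hence the integral in (13) is at most $C_q$ when $q>125$. ∎

We can now prove the recovery guarantee. By (4), it implies (2) with the same $K$ up to the factor $1+e$.

**Theorem 2.** *There are universal constants $\alpha,\kappa,C$ with the following property. Let $n,M\in\mathbb N$, $D=(2d+1)M$, $N=(2D+1)^d$ and $\lambda=\kappa\sqrt n$. Let $\mathbf X$ consist of $m$ independent uniform points of $\mathbb T^d$, where $m$ satisfies (1). Consider the estimate*

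$$\|f-R_\lambda(f;\mathbf X)\|_q\le K\,\eta_n(f)\qquad\text{for all }f\in C(\mathbb T^d).\tag{15}$$

*(i) With probability at least $1-N^{-\log(n+1)}$, it holds with $K=Cn^{1/2-1/q}$ for $2\le q\le\infty$, and with*

$$K=C_q\Big(1+\sqrt n\,\Big(\frac{\log(n+1)\log N}{m}\Big)^{1/q}\Big)\qquad\text{for }2<q<\infty.$$

*(ii) Let $2<q<\infty$ and $A\ge1$, and assume that*

$$q>125\qquad\text{or}\qquad m\le A\,n^{\lceil q/2\rceil-1}(\log(en))^A\log N.\tag{16}$$

*Then, with probability at least $1-1/N$, it holds with*

$$K=C_{q,A}\Big(1+\sqrt n\,\Big(\frac{\log N}{m}\Big)^{1/q}\Big).$$

*Proof.* Put $\kappa=4C_0$. For large $\alpha$, condition (1) gives $\varepsilon\le1/n$ and $C_0\sqrt{n\varepsilon}\log(e/\varepsilon)\le1/4$. Let $F\in\mathcal T_D$, and let $F_S$ be its part with frequencies in a set $S$ of size at most $n$. Theorem 1(i) and homogeneity yield

$$\|F_S\|_{\mathcal A}\le\sqrt n\,\|F\|_2\le\tfrac14\big(\|F\|_{\mathcal A}+\lambda\|F\|_{\mathbf X}\big).\tag{17}$$

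Fix $\eta>\eta_n(f)$, and choose $g\in\mathcal T_D$ with $\|f-g\|_\infty+n^{-1/2}\sigma_n(g)_{\mathcal A}\le\eta$. Let $S$ index the $n$ largest coefficients of $g$. Put $h=R_\lambda(f;\mathbf X)$ and $F=h-g$. The triangle inequality gives

$$\|h\|_{\mathcal A}\ge\|g\|_{\mathcal A}+\|F\|_{\mathcal A}-2\|F_S\|_{\mathcal A}-2\sigma_n(g)_{\mathcal A},\qquad\|f-h\|_{\mathbf X}\ge\|F\|_{\mathbf X}-\|f-g\|_\infty.$$

Comparing the objective at $h$ and at $g$, we find $\|F\|_{\mathcal A}+\lambda\|F\|_{\mathbf X}\le2\|F_S\|_{\mathcal A}+2\lambda\eta$. By (17),

$$\|F\|_{\mathcal A}+\lambda\|F\|_{\mathbf X}\le4\lambda\eta.$$

Hence $F_0=F/(4\lambda\eta)$ satisfies

$$\|F_0\|_{\mathcal A}\le1,\qquad\|F_0\|_{\mathbf X}\le n^{-1/2},\qquad\|f-h\|_q\le\eta\big(1+4\kappa\sqrt n\,\|F_0\|_q\big).\tag{18}$$

It remains to bound $\|F_0\|_q$ and to let $\eta$ decrease to $\eta_n(f)$.

*(i)* By (17), $\|F_0\|_2\le Cn^{-1/2}$. Since $\|F_0\|_\infty\le1$, this gives $\|F_0\|_q\le Cn^{-1/q}$, which is the first bound.

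For the second bound, Theorem 1(i) gives $\|F_0\|_q\le C_q(n^{-1/2}+(\varepsilon\ell)^{1/q})$. If $\varepsilon\ge(n+1)^{-q}$, then $\ell\le C_q\log(n+1)$. Otherwise $\varepsilon\ell\le2\sqrt\varepsilon\le2n^{-q/2}$. The claim follows in both cases. The probability is as stated because $\ell\ge\log(n+1)$.

*(ii)* For $q>125$ we apply Theorem 1(iii) to $F_0$.

In the other case put $b=\lceil q/2\rceil-1$, so that $b\ge1$ and $q/b>2$. We may assume that $\varepsilon$ is small in terms of $q$ and $A$, since otherwise $\|F_0\|_q\le1$ suffices. We use Theorem 1 also for $\mathcal T_{bD}$, whose parameter $\varepsilon'$ lies in $[\varepsilon,b\varepsilon]$. The total failure probability is at most $2N^{-2}\le1/N$.

The power $F_0^b\in\mathcal T_{bD}$ has Wiener norm at most one. By (16), (18) and $n\le1/\varepsilon$,

$$\|F_0^b\|_{\mathbf X}^2\le n^{-b}\le A\varepsilon(\log(e/\varepsilon))^A\le\varepsilon'(\log(e/\varepsilon'))^{2A}.$$

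Theorem 1(ii) with exponent $q/b$ gives $\|F_0\|_q=\|F_0^b\|_{q/b}^{1/b}\le C_{q,A}\,\varepsilon^{1/q}$. ∎

*Remark 1 (Smaller sample sizes).* Condition (1) entered only through $m\ge n\log N$ and (17). Inequality (17) is preserved when nodes are added. After enlarging $\kappa$, it holds for any node set $\mathbf X_0$ whose Fourier matrix has a sufficiently small restricted isometry constant of order $2n$, see [16, Theorem 1]. So the error bounds of Theorem 2 also hold for the union of $\mathbf X_0$ with $m\ge n\log N$ uniform nodes. Every improvement of the restricted isometry bound, such as [3], therefore extends the range of (3).

## 4 Optimality and Examples

### 4.1 Lower Bounds for Arbitrary Designs

We construct a fooling function as the product of two factors. A bump avoids all but $\log N$ nodes, and a highly compressible polynomial vanishes at the remaining ones. Approximating this product by randomly chosen frequencies would lose a logarithm, so we choose them by character sums. From now on $D=(2d+1)M$, $N=(2D+1)^d$ and $\varepsilon=\log N/m$.

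**Lemma 6.** *Let $\theta>0$, $m\ge\max\{m_0(\theta),\log N\}$ and $M\ge m^{1+\theta}$. For any $m$ nodes there is a continuous $f$ that vanishes at these nodes and satisfies*

$$\|f\|_q\ge c_\theta\,\varepsilon^{1/q}\quad(2\le q\le\infty),\qquad\|f\|_{\mathcal A}\le C,\qquad E_M(f)_\infty\le C_\theta/M.$$

*Moreover, $\sigma_n(f)_\infty\le C_an^{-1/2}$ for all $n,a\in\mathbb N$ with $m\le n^a\log N$.*

*Proof. Step 1: construction.* Let $T=\lceil1/\varepsilon\rceil\le m$. After a translation, the slab $|x_1|<1/(2T)$ contains at most $m/T\le\log N$ nodes. Put

$$I=\{k\in[-M/2,M/2]^d\cap\mathbb Z^d:\ 2T\text{ divides }k_1\}.$$

Since $d\le m\le M^{1/(1+\theta)}$ and $m\ge m_0(\theta)$, we have $|I|\ge\frac M{4T}(M/2)^{d-1}\ge N^{c_\theta}$. Vanishing at the nodes in the slab imposes at most $2\log N$ real linear conditions. By Lemma 2 there is a polynomial $U=\sum_{k\in I}c_ke_k$ that vanishes at these nodes and satisfies $\sum_k|c_k|^{1/2}\le1$ and $\|U\|_2\ge c_\theta$.

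Let $\chi(x)=(\sin(\pi x)/(\pi x))^2$. For bounded $v\colon\mathbb R\to\mathbb C$ put

$$\Pi v(x)=\sum_{l\in\mathbb Z}\chi(x+l)\,v(x+l).$$

We have $\sum_l\chi(x+l)=1$ and $\operatorname{supp}\hat\chi=[-1,1]$. So $\Pi$ is a contraction in the uniform norm. By Poisson summation, it maps an exponential with real frequency to a trigonometric polynomial with at most two terms.

Fix a smooth $\Theta$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. Define

$$\varphi=\Pi[\Theta(T\,\cdot)],\qquad f(x)=\varphi(x_1)\,U(x).$$

Then $f$ vanishes at all nodes. We have $\varphi\ge1/2$ for $|x_1|\le1/(4T)$, and $U$ has period $1/(2T)$ in $x_1$. Hence $\|f\|_q\ge\frac12(2T)^{-1/q}\|U\|_q\ge c_\theta\varepsilon^{1/q}$.

The function $\varphi$ is supported in an interval of length $1/T$ and satisfies $\|\varphi^{(j)}\|_\infty\le C_jT^j$. So $|\hat\varphi(k)|\le C_jT^{-1}(1+|k|/T)^{-j}$ for every $j$. Together with $\|U\|_{\mathcal A}\le1$ and $M/T\ge M^{\theta/(1+\theta)}$, this gives the bounds on $\|f\|_{\mathcal A}$ and $E_M(f)_\infty$.

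*Step 2: a band-limited bump.* Let $m\le n^a\log N$, so that $T\le2n^a$. Suppose that $\Psi$ is continuous, $|\Psi(y)|\le(1+|y|)^{-2}$ and $\operatorname{supp}\hat\Psi\subset[-1,1]$. We claim that $\psi=\Pi[\Psi(T\,\cdot)]$ satisfies

$$\sigma_j(\psi)_\infty\le C_a\frac{\sqrt n}{j+1},\qquad0\le j\le n.\tag{19}$$

For $j<8\sqrt n$ this follows from $\|\psi\|_\infty\le1$. Otherwise choose a prime $p\in[j/8,j/4]$. Put $s=2a+3$ and $Q=p^s-1$. Then $Q\ge Tp$.

Let $z_1,\dots,z_p\in\mathbb Z/Q\mathbb Z$ be the discrete logarithms of the elements $u-\xi$ in Lemma 3. The numbers $\gamma_l=p^{-1}\sum_i\exp(2\pi\mathrm i\,z_il/Q)$ satisfy $\gamma_0=1$, $|\gamma_l|\le1$, and $|\gamma_l|\le s/\sqrt p$ unless $Q$ divides $l$. By Poisson summation,

$$G(y)=\sum_{l\in\mathbb Z}\gamma_l\,\Psi(y-l)$$

is a linear combination of at most $2p$ exponentials. Moreover, $|G-\Psi|\le Cs/\sqrt p$ on $[-Q/2,Q/2]$, and $|G-\Psi|\le C$ everywhere. So $\Pi[G(T\,\cdot)]$ has at most $4p\le j$ terms. By the decay of $\chi$, it differs from $\psi$ by at most $C(s/\sqrt p+T/Q)\le C_aj^{-1/2}$. This proves (19).

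*Step 3: summation.* A smooth partition of unity on the Fourier side gives

$$\Theta(y)=\sum_{h\in\mathbb Z}b_h\exp(2\pi\mathrm i\,hy)\,\Psi_h(y),$$

where each $\Psi_h$ is as in Step 2 and $|b_h|\le C(1+|h|)^{-4}$. Consequently $f=\sum_iw_if_i$, where the $w_i$ are the products $b_hc_k$ and each $f_i$ is a character times a function satisfying (19). Also $Z:=\sum_i|w_i|^{1/2}\le C$.

We approximate $f_i$ with $j_i=\lfloor n|w_i|^{1/2}/Z\rfloor$ terms. This uses at most $n$ terms in total, and

$$\sigma_n(f)_\infty\le C_a\sqrt n\sum_i\frac{|w_i|}{j_i+1}\le C_aZ^2n^{-1/2}.\qquad∎$$

**Theorem 3.** *Let $\theta>0$, $m\ge n\log N$ and $M\ge m^{1+\theta}$. Then, for $2\le q<\infty$,*

$$K_q(n,m,M)\ge c_{q,\theta}\Big(1+\sqrt n\,\Big(\frac{\log N}m\Big)^{1/q}\Big).$$

*If also $m\le n^a\log N$ with $a\in\mathbb N$, then $K_\infty(n,m,M)\ge c_{a,\theta}\sqrt n$.*

*Proof.* Suppose that (2) holds. Taking $f=0$ shows that $R(0)=0$. So every $f$ that vanishes on $\mathbf X$ satisfies

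$$\|f\|_q\le K\big(\sigma_n(f)_\infty+E_M(f)_\infty\big).$$

There are such functions with $0\le f\le1$ that equal one outside a set of arbitrarily small measure. Hence $K\ge1/2$. This settles the case $m<m_0(\theta)$ and, for finite $q$, the case $m>n^{q/2}\log N$.

In the remaining cases we insert the function from Lemma 6, with $a=\lceil q/2\rceil$ if $q$ is finite. Since $1/M\le n^{-1/2}$, we obtain $K\ge c\sqrt n\,\varepsilon^{1/q}$. ∎

Theorems 2 and 3, together with (4), give the exact order.

**Corollary 1.** *Let $2<q<\infty$, $A\ge1$ and $\theta>0$. Assume (1), (16) and $M\ge m^{1+\theta}$. Then*

$$K_q(n,m,M)\asymp1+\sqrt n\,\Big(\frac{d\log M}{m}\Big)^{1/q},$$

*with constants depending only on $q$, $A$ and $\theta$. Independent uniform nodes and the decoder from Definition 1 attain this order with probability at least $1-1/N$.*

*Remark 2 (The endpoints).* Under the assumptions of Theorem 3, the factor from [16] has the optimal order for $q=2$, and for $q=\infty$ under any polynomial oversampling. So the improvement for $2<q<\infty$ cannot be obtained by interpolating between these two cases.

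### 4.2 $L_q$-Recovery on Function Classes

**Corollary 2.** *Let $2<q<\infty$ and $m=\lceil\alpha n(\log(n+1))^2\log N\rceil$. For every class $\mathbf F\subset C(\mathbb T^d)$,*

$$\varrho_m(\mathbf F)_q\le C_q\,\frac{n^{1/2-1/q}}{(\log(n+1))^{2/q}}\ \sup_{f\in\mathbf F}\big(\sigma_n(f)_\infty+E_M(f)_\infty\big).$$

*Proof.* Condition (16) holds with a universal $A$. Apply Theorem 2(ii) and (4), and note that $n^{1/2-1/q}(\log(n+1))^{-2/q}\ge c_q$. ∎

In particular, for $2<q<\infty$ the bounds in [16, Corollaries 2–4] for mixed Wiener and mixed Sobolev classes all improve by the factor $(\log(n+1))^{-2/q}$. We do not claim that the resulting logarithms are optimal for those classes. For nearly band-limited functions in the Wiener algebra we do obtain the exact order.

**Corollary 3.** *Let $\mathbf F_M=\{f:\ \|f\|_{\mathcal A}\le1,\ E_M(f)_\infty\le1/M\}$ and $2<q<\infty$. Under the assumptions of Lemma 6,*

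$$\varrho_m(\mathbf F_M)_q\asymp\Big(\frac{d\log M}{m}\Big)^{1/q},$$

*with constants depending only on $q$ and $\theta$.*

*Proof.* For the lower bound take $f$ from Lemma 6. The two functions $\pm c_\theta f$ belong to $\mathbf F_M$ and have the same samples.

For the upper bound take nodes as in Theorem 1, and let the decoder return any element of $\mathbf F_M$ that fits the data. The class is convex and symmetric, so it suffices to bound $\|f\|_q$ for $f\in\mathbf F_M$ vanishing on $\mathbf X$. The polynomial $F=V_Mf$ satisfies $\|F\|_{\mathcal A}\le1$ and $\|F\|_{\mathbf X}\le\|f-F\|_\infty\le4/M\le4\sqrt\varepsilon$. Theorem 1(ii), applied to $F/4$, gives $\|f\|_q\le C_q\varepsilon^{1/q}$. ∎

*Remark 3 (The remaining range).* For $2<q\le125$, the order (3) is left open when $m$ exceeds the bounds in (16) but is smaller than $n^{q/2}\log(n+1)\log N$. There the upper and lower bounds differ by at most a constant times $(\log(n+1))^{1/q}$. It would suffice to prove Theorem 1(iii) for all $q>2$. In our argument the obstacle is the exponentially small level $s$ in (6).
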